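# The Variance Function of a Wavelet-Kernel Estimator Determines a Compactly Supported Wavelet

Claude

*Autonomous unpublished manuscript*

**Abstract:** The pointwise variance of a wavelet-kernel estimator is governed by the periodic function $V(x)=K(x,x)=\sum_k\varphi(x-k)^2$. We ask whether two different wavelets can have the same $V$. For real, compactly supported, orthonormal, dyadic scaling functions we prove that they cannot: the values of $V$ on any set of positive measure determine $\varphi$ up to sign and integer translation. The same holds for the leading bias function and for the mean squared error profile. In this class $V$ has an axis of symmetry only for the Haar function, which strengthens Daubechies' asymmetry theorem. Among the continuous members of the class with support length at most $L$, the values of $V$ at $L$ suitable points already determine $\varphi$. Uniqueness fails for Schwartz scaling functions and for dilation 3.

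**Key words:** Wavelets · projection kernel · variance function · identifiability · companion matrix · uniformly mixing

## 1. INTRODUCTION

A wavelet kernel is not a convolution kernel, so the accuracy of a wavelet estimator at a point depends on where the point lies in the dyadic grid. Consider the random design model

$$Y_i=r(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with design density $f$. Antoniadis, Grégoire and McKeague [1] introduced wavelet-kernel estimators of $r$ and observed that the variance of such estimators oscillates. Huang [2] expressed the pointwise variance and bias of the density estimator through two periodic functions, $V$ and $b$. Afshari [3] used the same functions to bound variance and bias for uniformly mixing observations. The behaviour of $V$ near its maximum also fixes the constants in wavelet confidence bands. Giné and Nickl [4] analysed it for Battle–Lemarié wavelets of low order, and Bull [5] for Daubechies wavelets and symlets of orders 6 to 20.

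These works start from a wavelet and study its error functions. We ask the inverse question: *can two different wavelets have the same variance function?*

Coarser quantities do not identify the wavelet. The mean of $V$ is always 1, and a Daubechies scaling function and the symlet of the same order have Fourier transforms of equal modulus. Nor is a real projection kernel determined by its diagonal in general.

For real, compactly supported, orthonormal, dyadic scaling functions we show that $V$ does identify the wavelet, even from a set of positive measure, and that $b$ does too (Theorem 3.8). On an interval, $V$ identifies the wavelet even if the origin of the grid is unknown (Theorem 3.9). For continuous scaling functions of bounded support length, finitely many values suffice (Theorem 3.10). Theorem 3.11 gives the consequence for model (1.1).

We know of no earlier treatment of this question. The closest results are of two kinds. Daubechies [6, Theorem 8.1.4] proved that, in our class, only the Haar function is symmetric; we need only the symmetry of $V$. Meyer [7] and Lemarié [8] proved that the translates of one scaling function are locally linearly independent, and Dobrić, Gundy and Hitczenko [9] extended this to sets of positive measure in the continuous case. Our problem is quadratic and involves two unrelated scaling functions.

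The proof uses the two refinement matrices, as in Daubechies and Lagarias [10], together with their inverses. The group they generate contains two companion matrices. The quotient of two companion matrices differs from the identity by rank at most one, a fact familiar from Levelt's description of hypergeometric groups; see Beukers and Heckman [11]. We use such elements to isolate a single square from the sum of squares $V$.

## 2. PRELIMINARIES

Except in the closing examples, a *scaling function* is a real, compactly supported $\varphi\in L^2(\mathbb R)$ with orthonormal integer translates, $\int\varphi=1$, and

$$\varphi(x)=\sum_{k=0}^{L}p_k\,\varphi(2x-k),\qquad p_0p_L\ne0. \tag{2.1}$$

Every real, compactly supported, orthonormal generator of a dyadic multiresolution analysis takes this form after an integer translation and possibly a change of sign. No smoothness is assumed, and identities between functions hold almost everywhere. The Haar function $\mathbf 1_{[0,1)}$ is the case $L=1$.

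The wavelet kernel and its rescaling at $h=2^{-j}$ are

$$K(x,y)=\sum_k\varphi(x-k)\varphi(y-k),\qquad K_h(x,y)=h^{-1}K(x/h,y/h).$$

The estimators of $f$ and $r$ are

$$\hat f(x)=\frac1n\sum_{i=1}^nK_h(x,X_i),\qquad \hat r(x)=\frac{\sum_iY_iK_h(x,X_i)}{\sum_iK_h(x,X_i)}.$$

Put $P(z)=\sum_kp_kz^k$. We use the following standard facts [6, Chapters 5–7]. The integer $L$ is odd. The function $\varphi$ vanishes outside $[0,L]$, is determined by $P$, and satisfies $\sum_k\varphi(x-k)=1$. Also

$$P(1)=2,\qquad P(z)P(1/z)+P(-z)P(-1/z)=4. \tag{2.2}$$

In particular, $P(z)$ and $P(-z)$ have no common zero, and $P(-1)=0$. Let $m\ge1$ be the multiplicity of the zero $-1$.

**(C)** *Cohen's condition.* If a finite subset $B$ of the unit circle is permuted by $\beta\mapsto\beta^2$, and $P(-\beta)=0$ for all $\beta\in B$, then $B\subset\{1\}$.

**(R)** *Polynomial reproduction.* If $s$ is a polynomial of degree less than $m$, then $\sum_ks(k)\varphi(x+k)$ is a polynomial and $\int K(x,y)s(y)\,dy=s(x)$.

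The *variance function* and the *bias function* are

$$V(x)=\int K(x,y)^2dy=\sum_k\varphi(x-k)^2,\qquad b(x)=x^m-\int K(x,y)y^m\,dy.$$

Both have period 1. For independent data and smooth $f$, the leading terms of the variance and bias of $\hat f(x)$ are [2]

$$\frac{f(x)V(x/h)}{nh}\qquad\text{and}\qquad-\frac{f^{(m)}(x)}{m!}\,b(x/h)\,h^m .$$

The mean squared error therefore has a profile of the form $V+\kappa b^2$ with $\kappa\ge0$.

Let $W$ be the space of real polynomials in $z$ of degree less than $L$, with the Euclidean norm on coefficients. Let $\ell(Z)$ be the coefficient of $z^{L-1}$ in $Z$. For $x\in[0,1)$ put

$$\Phi_x(z)=\sum_{k=0}^{L-1}\varphi(x+k)z^k\in W,\qquad\text{so that}\qquad V(x)=\|\Phi_x\|^2 .$$

For any polynomial $Z$, define $T_0Z$ and $T_1Z$ by

$$P(z)Z(z)=(T_0Z)(z^2)+z\,(T_1Z)(z^2). \tag{2.3}$$

Both operators map $W$ into itself, and (2.1) says that

$$\Phi_{(x+i)/2}=T_i\Phi_x,\qquad i=0,1. \tag{2.4}$$

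They are invertible on $W$. Indeed, $T_iZ=0$ gives $P(z)Z(z)=\pm P(-z)Z(-z)$. Then $P(-z)$, which has degree $L$, divides $Z$, and so $Z=0$.

A second scaling function is denoted by $\tilde\varphi$, and all its objects carry a tilde. We do not assume $\tilde L=L$ or $\tilde m=m$.

## 3. MAIN RESULT

By (2.4), an identity between $\Phi_x$ and $\tilde\Phi_x$ produces new identities when we zoom in on dyadic intervals. We first show that the zoom can also be reversed, and then find a combination of zooms whose effect has rank one.

**Definition 3.1:** Let $\Gamma$ be the free group on $\gamma_0,\gamma_1$. It acts on $\mathbb R\times W\times\tilde W$, and on each factor, by

$$\gamma_i(x,Z,\tilde Z)=\Big(\frac{x+i}2,\;T_iZ,\;\tilde T_i\tilde Z\Big).$$

Put $\xi(x)=(x,\Phi_x,\tilde\Phi_x)$. A polynomial function $F$ on $\mathbb R\times W\times\tilde W$ is a *relation* if $F(\xi(x))=0$ for almost every $x\in[0,1)$.

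Let $\alpha_1,\dots,\alpha_L$ be the zeros of $P$, with multiplicity, and put

$$R_0(z)=\prod_{k}(z+\alpha_k),\qquad R_1(z)=\prod_k(z-\alpha_k^2),\qquad C_iZ=zZ-\ell(Z)R_i .$$

Thus $C_i$ is multiplication by $z$ modulo $R_i$. It is invertible on $W$, and its minimal polynomial is $R_i$. We record two elementary properties.

**(I)** A $C_0$-invariant subspace of $W$ is an ideal of $\mathbb R[z]/(R_0)$. It therefore consists of the multiples in $W$ of a monic divisor of $R_0$.

**(II)** The functionals $\ell,\ell C_0,\dots,\ell C_0^{L-1}$ form a basis of the dual of $W$. Indeed, if $Z\neq0$ has degree $d$, then $\ell(C_0^{L-1-d}Z)\ne0$.

**Lemma 3.2:** Let $\rho=\gamma_1^{-1}\gamma_0$ and $g=\rho^{-1}\gamma_0\rho\gamma_1^{-1}$. Then $\rho$ acts on $W$ as $C_0$, and

$$g(x,Z,\tilde Z)=\big(x,\;Z+\ell(Z)v,\;\tilde Z+\tilde\ell(\tilde Z)\tilde v\big),\qquad v=C_0^{-1}(R_0-R_1). \tag{3.1}$$

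Moreover $1+\ell(v)=\mu$, where $\mu=p_0/p_L=\prod_k(-\alpha_k)$.

**Proof:** From (2.3),

$$T_1(zZ)=T_0Z,\qquad T_0(zZ)=zT_1Z,\qquad \ell(T_1Z)=p_L\ell(Z)\qquad(Z\in W).$$

Since $P(z)R_0(z)=p_LR_1(z^2)$, we also have $T_0R_0=p_LR_1$ and $T_1R_0=0$. Hence

$$T_1C_0Z=T_0Z,\qquad T_0C_0Z=zT_1Z-p_L\ell(Z)R_1=C_1T_1Z .$$

So $\rho$ acts as $C_0$, and $\gamma_0\rho\gamma_1^{-1}$ acts as $C_1$. On $\mathbb R$ both act as $x\mapsto x-1$. Now (3.1) follows from $C_1Z=C_0Z+\ell(Z)(R_0-R_1)$. Finally, $1+\ell(v)=\det C_1/\det C_0=\mu$. ∎

Part (c) of the next lemma is the known linear independence theorem [7, 8], and part (b) is a polynomial version of the result of [9].

**Lemma 3.3:**

(a) If $F$ is a relation, so is $F\circ\gamma$ for every $\gamma\in\Gamma$.

(b) If $F$ is a polynomial and $F(\xi(x))=0$ on a set of positive measure, then $F$ is a relation.

(c) If $\lambda$ is a linear functional on $W$ and $\lambda(\Phi_x)=0$ almost everywhere, then $\lambda=0$.

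**Proof:** (a) Let $\mathcal P$ be the finite-dimensional space of polynomials of degree at most $\deg F$, and let $\mathcal R\subset\mathcal P$ be the subspace of relations. Composition with $\gamma_i$ is a linear bijection of $\mathcal P$. By (2.4), $\gamma_i\xi(x)=\xi((x+i)/2)$, so this bijection maps $\mathcal R$ into itself. It therefore maps $\mathcal R$ onto itself.

(b) Suppose $F\notin\mathcal R$. By Lebesgue's density theorem, there are dyadic intervals in which the zero set of $F\circ\xi$ has relative measure at least $1-2^{-n}$. So there are words $w_n$ in $\gamma_0,\gamma_1$ such that $(F\circ w_n)(\xi(x))=0$ outside a set of measure at most $2^{-n}$.

By (a), $F\circ w_n\notin\mathcal R$. Project it along $\mathcal R$ onto a fixed complement and normalise, obtaining $G_n$ of norm one. A subsequence converges to some $G\notin\mathcal R$. By the Borel–Cantelli lemma, for almost every $x$ we have $G_n(\xi(x))=0$ for all large $n$. Thus $G$ is a relation, a contradiction.

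(c) Let $U\subset W$ be the common kernel of all such functionals. Then $\Phi_x\in U$ almost everywhere, and $U$ is $\Gamma$-invariant by (a). By (I), $U$ consists of the multiples of a monic divisor $D$ of $R_0$.

Suppose $D$ has a zero $\beta$; necessarily $\beta\neq0$. Then $\sum_{k\in\mathbb Z}\beta^k\varphi(x+k)$ vanishes on $[0,1)$, and hence on $\mathbb R$. Multiplying by $\varphi(x)$ and integrating gives $1=0$. So $D=1$ and $U=W$. ∎

Put

$$E=\{Z\in W:\ (z-1)^m\text{ divides }Z\}.$$

Part (a) below is Daubechies' symmetry argument [6], which we include for completeness.

**Lemma 3.4:** Suppose $\varphi$ is not the Haar function.

(a) $z^LP(1/z)\ne P(z)$, and some zero of $P$ lies off the unit circle. In particular $m<L$.

(b) The linear span of $\{\gamma v:\gamma\in\Gamma\}$ contains $E$.

**Proof:** (a) Suppose $z^LP(1/z)=P(z)$. As $L$ is odd, (2.2) becomes

$$\big(P(z)+P(-z)\big)\big(P(z)-P(-z)\big)=4z^L .$$

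Both factors must be monomials, so $P=1+z^L$. Applying (C) to the $L$-th roots of unity gives $L=1$, which is excluded. If all zeros of $P$ were on the unit circle, then $z^LP(1/z)$ and $P(z)$ would have the same zeros and the same nonzero value at 1, and so would be equal.

(b) The multiset of the moduli $|\alpha_k|$ is not invariant under squaring, by (a). Hence $R_0\ne R_1$ and $v\ne0$. By (I), the span consists of the multiples in $W$ of a monic divisor $D$ of $R_0$ with $\deg D<L$. It contains $D$, $T_0D$ and $T_1D$. By (2.3), $D(z^2)$ therefore divides $P(z)D(z)$.

Let $B$ be the set of zeros of $D$, and let $\beta\in B$. The product $PD$ vanishes at both square roots of $\beta$, while $P$ vanishes at no more than one. So $\beta$ is the square of an element of $B$. As $B$ is finite, squaring permutes it, and its elements are roots of unity. Also $P(-\beta)=0$ on $B$, because $D$ divides $R_0$. By (C), $B\subset\{1\}$, so $D$ divides $(z-1)^m$. ∎

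**Lemma 3.5:** Suppose $\varphi$ is not the Haar function. There are elements $g_n\in\Gamma$, each conjugate to a power of $g$, and numbers $t_n\to\infty$ such that

$$t_n^{-1}g_nZ\to\lambda(Z)\,e\qquad(Z\in W),$$

where $e\in W$ is nonzero and the functional $\lambda$ does not vanish identically on $E$.

**Proof:** Suppose first that $|\mu|\ne1$. For every integer $k$,

$$g^kZ=Z+\frac{\mu^k-1}{\mu-1}\,\ell(Z)\,v .$$

Take $k=2n$ if $|\mu|>1$ and $k=-2n$ otherwise. Put $g_n=g^k$, $t_n=\mu^k$, $\lambda=\ell$ and $e=v/(\mu-1)$. The functional $\ell$ equals 1 at $z^{L-1-m}(z-1)^m\in E$.

Now suppose $|\mu|=1$. By Lemma 3.4(a), $R_0$ has zeros both inside and outside the unit circle. Take $g_n=\rho^ng\rho^{-n}$, so that

$$g_nZ=Z+\ell(C_0^{-n}Z)\,C_0^nv .$$

Let $\beta$ have the least modulus among the zeros of $R_0$ outside the circle. Every zero of $R_1$ has modulus at most 1 or at least $|\beta|^2$, so $R_1(\beta)\ne0$. Since $(C_0^nv)(\beta)=-\beta^{n-1}R_1(\beta)$, we get $\|C_0^nv\|\to\infty$.

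By (II) and the identity $(\ell C_0^k)C_0^{-n}=(\ell C_0^{-n})C_0^k$, the norm $\|C_0^{-n}\|$ is at most a constant times $\|\ell C_0^{-n}\|$. As $C_0$ has an eigenvalue inside the circle, $\|\ell C_0^{-n}\|$ grows exponentially.

Put $t_n=\|C_0^nv\|\,\|\ell C_0^{-n}\|$. Pass to a subsequence along which

$$\frac{C_0^nv}{\|C_0^nv\|}\to e,\qquad \frac{\ell C_0^{-n}}{\|\ell C_0^{-n}\|}\to\lambda .$$

On $W_1=\ker(C_0-I)^m$ the powers $C_0^{-n}$ grow at most polynomially, so $\lambda$ vanishes on $W_1$. Since 1 is a zero of $R_0$ of multiplicity exactly $m$, we have $W=W_1\oplus E$. As $\lambda\ne0$, it does not vanish identically on $E$. ∎

We now compare two scaling functions, first through a linear identity and then through a quadratic one.

**Theorem 3.6:** Suppose $\varphi$ is not the Haar function. Let $\lambda,\tilde\lambda$ be linear functionals on $W,\tilde W$, with $\lambda$ not identically zero on $E$, and let $u$ be a polynomial. If

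$$\lambda(\Phi_x)=\tilde\lambda(\tilde\Phi_x)+u(x)$$

on a subset of $[0,1)$ of positive measure, then $\varphi=\tilde\varphi$.

**Proof:** By Lemma 3.3(b), $F=\lambda(Z)-\tilde\lambda(\tilde Z)-u(x)$ is a relation. By Lemma 3.4(b), there is $\gamma\in\Gamma$ with $\lambda(\gamma v)\ne0$. By (3.1),

$$F\circ(\gamma g)-F\circ\gamma=\lambda(\gamma v)\,\ell(Z)-\tilde\lambda(\gamma\tilde v)\,\tilde\ell(\tilde Z).$$

So $\ell(Z)-c\,\tilde\ell(\tilde Z)$ is a relation for some constant $c$, and $c\ne0$ by Lemma 3.3(c). Composing with powers of $\rho$, we obtain for every polynomial $S$

$$\ell\big(S(C_0)\Phi_x\big)=c\,\tilde\ell\big(S(\tilde C_0)\tilde\Phi_x\big).$$

For $S=z^k\tilde R_0$ the right side is zero. Lemma 3.3(c) and (II) then give $\tilde R_0(C_0)=0$, so $R_0$ divides $\tilde R_0$. Taking $S=z^kR_0$ gives the converse. Thus $P$ and $\tilde P$ have the same zeros, with multiplicity. Since $P(1)=\tilde P(1)=2$, they are equal. ∎

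A functional that vanishes on $E$ has the form $\sum_k Z_kz^k\mapsto\sum_ks(k)Z_k$ with $\deg s<m$. By (R), the hypothesis on $\lambda$ therefore holds whenever $\lambda(\Phi_x)$ is not a polynomial. So any one combination of the translates of $\varphi$ that is not a polynomial on $[0,1)$ identifies $\varphi$.

**Theorem 3.7:** Let $F(x,Z)$ be the sum of a definite quadratic form $Q(Z)$ on $W$ and a polynomial in $(x,Z)$ of degree at most one in $Z$. Let $\tilde F(x,\tilde Z)$ be of the same kind, with definite form $\tilde Q$. If $F(x,\Phi_x)=\tilde F(x,\tilde\Phi_x)$ on a subset of $[0,1)$ of positive measure, then $\varphi=\tilde\varphi$.

**Proof:** If both functions are Haar, there is nothing to prove. By symmetry we may assume that $\varphi$ is not Haar. Take $g_n,t_n,\lambda,e$ from Lemma 3.5. By (3.1), $g_n$ fixes the coordinate $x$ and acts on $\tilde W$ as $I+N_n$, where $N_n$ has rank at most one.

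Put $s_n=\max(t_n,\|N_n\|)$. Along a subsequence,

$$t_n/s_n\to\tau,\qquad N_n\tilde Z/s_n\to\tilde\lambda(\tilde Z)\,\tilde e,$$

where $\tilde e\ne0$, and $\tau$ and $\tilde\lambda$ are not both zero.

By Lemma 3.3, for almost every $x$ we have $F(x,g_n\Phi_x)=\tilde F(x,g_n\tilde\Phi_x)$ for all $n$. Divide by $s_n^2$ and pass to the limit. The terms of degree at most one disappear, leaving

$$\tau^2Q(e)\,\lambda(\Phi_x)^2=\tilde Q(\tilde e)\,\tilde\lambda(\tilde\Phi_x)^2 .$$

Both $Q(e)$ and $\tilde Q(\tilde e)$ are nonzero. If $\tau=0$, Lemma 3.3(c) would give $\tilde\lambda=0$, which is excluded. Hence $|\lambda(\Phi_x)|=c\,|\tilde\lambda(\tilde\Phi_x)|$ for some constant $c$. For at least one choice of sign, $\lambda(\Phi_x)=\pm c\,\tilde\lambda(\tilde\Phi_x)$ on a set of positive measure. Theorem 3.6 completes the proof. ∎

The next theorem answers the question of the introduction.

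**Theorem 3.8:** Let $\varphi,\tilde\varphi$ be scaling functions as in Section 2. Let $c\ne0$ and $\kappa,\tilde\kappa\ge0$ be constants, and let $u$ be a polynomial. If any one of the following identities holds on a set of positive Lebesgue measure, then $\varphi=\tilde\varphi$:

1. $V=c\,\tilde V+u$;
2. $b=c\,\tilde b+u$;
3. $V+\kappa b^2=c\,(\tilde V+\tilde\kappa\tilde b^2)+u$.

**Proof:** By periodicity, after translating $u$, we may assume that the set lies in $[0,1)$. There $V(x)=\|\Phi_x\|^2$ and $b(x)=x^m-\lambda(\Phi_x)$, where

$$\lambda(z^k)=\int(y-k)^m\varphi(y)\,dy .$$

The form $\|Z\|^2+\kappa\lambda(Z)^2$ is positive definite, so cases 1 and 3 follow from Theorem 3.7.

In case 2 we may again assume that $\varphi$ is not Haar. The number $\lambda(z^k)$ is a polynomial in $k$ with leading term $(-k)^m$. Taking its $m$-th difference gives $\lambda((z-1)^m)=(-1)^mm!\ne0$. Since $m<L$, we have $(z-1)^m\in E$, and Theorem 3.6 applies. ∎

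We next allow the two grids to differ.

**Theorem 3.9:** Let $\varphi,\tilde\varphi$ be scaling functions as in Section 2, and let $a,t\in\mathbb R$.

(a) If $V(x)=\tilde V(x+t)$ on a nonempty open interval, then $\varphi=\tilde\varphi$. If $\varphi$ is not Haar, then $t$ is also a dyadic rational.

(b) If $\varphi$ is not Haar and $V(x)=\tilde V(ax+t)$ on $\mathbb R$, then $t\in\mathbb Z$. Moreover, either $a=1$ and $\tilde\varphi=\varphi$, or $a=-1$ and $\tilde\varphi(x)=\varphi(L-x)$.

(c) If $V(x)=V(t-x)$ on $\mathbb R$, then $\varphi$ is the Haar function.

**Proof:** By (2.4) and the invertibility of $T_0,T_1$, for all $j\ge0$ and $k\in\mathbb Z$,

$$V\big(2^{-j}(k+y)\big),\quad y\in[0,1),\quad\text{is a positive definite quadratic form in }\Phi_y. \tag{3.2}$$

Quadratic forms on $W$ make up a space of dimension $d=L(L+1)/2$.

(a) By symmetry we may assume that $\varphi$ is not Haar. If $t$ is a dyadic rational, choose a dyadic cell inside the interval, of a level $j$ with $2^jt\in\mathbb Z$. Then (3.2) and Theorem 3.7 give $\varphi=\tilde\varphi$.

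Suppose $t$ is not a dyadic rational. Fix a bounded open interval $J$ whose closure lies in the given interval, and put $\Delta_jH(x)=2^j\big(H(x+2^{-j})-H(x)\big)$. By (3.2), some combination

$$U_j=\sum_{i=0}^{d}a_{ij}\,\Delta_j^iV,\qquad\max_i|a_{ij}|=1,$$

vanishes on a cell of the grid $2^{-j}\mathbb Z$ that meets $J$.

On each cell of this grid, $U_j$ is a quadratic form in the rescaled $\Phi$. For large $j$, on each cell of the grid $2^{-j}\mathbb Z-t$ that meets $J$, it is also a quadratic form in the rescaled $\tilde\Phi$. By Lemma 3.3(b), if $U_j$ vanishes on a subinterval of a cell of either kind, then it vanishes on that whole cell. The two grids have no common point, so the vanishing passes through overlapping cells to all of $J$.

Let $j\to\infty$ along a subsequence on which the coefficients converge. We obtain a nontrivial equation $\sum_ia_iV^{(i)}=0$ in the sense of distributions on $J$. So $V$ agrees on $J$ with an entire function $H$.

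Take a dyadic rational $x_0\in J$ and a large $j$. By (3.2), there is a nontrivial identity

$$\sum_{i=0}^dc_iH(x_0+2^{-j-i}y)=0,\qquad y\in[0,1).$$

It gives $H^{(k)}(x_0)\sum_ic_i2^{-ik}=0$ for every $k\ge0$. The sum vanishes for at most $d$ values of $k$, so $H$ is a polynomial. Now compare $\varphi$ with the Haar function, whose variance function is 1. Case 1 of Theorem 3.8 shows that $\varphi$ is Haar, a contradiction.

(b) We first show that every period of $V$ is an integer. By (a), every period is a dyadic rational. If one of them is not an integer, then $1/2$ is a period. In that case $\|T_0Z\|^2-\|T_1Z\|^2$ is a relation. With $Q(Z)=\|T_1Z\|^2$, this relation is $Q\circ C_0-Q$. By Lemma 3.3(a),

$$Q(C_0^n\Phi_x)=Q(\Phi_x)\qquad\text{for all }n\in\mathbb Z .$$

By Lemma 3.3(c), the vectors $\Phi_x$ for which this holds span $W$. As $Q$ is positive definite, the powers $C_0^n$, $n\in\mathbb Z$, are bounded. Then all zeros of $P$ lie on the unit circle, contrary to Lemma 3.4(a).

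In particular $V$ is not constant, so $a\ne0$ and $\tilde\varphi$ is not Haar. Both variance functions have period group $\mathbb Z$, so $a=\pm1$. If $a=1$, part (a) gives $\varphi=\tilde\varphi$. Then $t$ is a period, hence an integer. If $a=-1$, apply this to the scaling function $\tilde\varphi(\tilde L-x)$, whose variance function is $\tilde V(-x)$.

(c) If $\varphi$ were not Haar, (b) would give $\varphi(x)=\varphi(L-x)$. Then $z^LP(1/z)=P(z)$, contrary to Lemma 3.4(a). ∎

A dimension count, of the kind used by Sontag [12] for parameter identification, reduces Theorem 3.8 to finitely many values.

**Theorem 3.10:** Let $L\ge3$ be odd and let $J$ be a nonempty open interval. There are dyadic rationals $x_1,\dots,x_L\in J$ such that the map

$$\varphi\mapsto\big(V(x_1),\dots,V(x_L)\big)$$

is injective on the continuous scaling functions supported in $[0,L]$.

**Proof:** Attach to each such function the point

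$$\vartheta=\big(p_0,\dots,p_L,\varphi(0),\dots,\varphi(L)\big),$$

padding shorter filters with zeros. By (2.1), for each dyadic rational $x$ the value $V(x)$ is a fixed polynomial in $\vartheta$.

We first bound the dimension of the set of these points. By the lattice factorisation [13], the real filters of degree at most $L$ that satisfy (2.2) are parametrised by the sines and cosines of $(L+1)/2$ angles with a prescribed sum. They therefore form a semialgebraic set of dimension at most $(L-1)/2$.

For continuous $\varphi$ we have $T_0^n\Phi_x\to\Phi_0$ and $\Phi_x(1)=1$. By Lemma 3.3(c), $T_0^nZ\to Z(1)\Phi_0$ for all $Z\in W$. Thus $\Phi_0$ is the unique solution of $T_0Z=Z$, $Z(1)=1$, and is a semialgebraic function of the filter. Passing to the graph of a semialgebraic function, or to the Zariski closure, preserves dimension [14, Section 2.8]. So the Zariski closure of the set of points $\vartheta$ has dimension at most $(L-1)/2$.

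Suppose $x_1,\dots,x_k$ have been chosen. Let $S_k$ be the set of pairs $(\vartheta,\tilde\vartheta)$ that come from distinct functions whose variance functions agree at these points. The Zariski closure $\overline{S_0}$ has dimension at most $L-1$.

If $S_k$ is nonempty, choose a point of $S_k$ in each of the finitely many irreducible components of $\overline{S_k}$. For each chosen pair, the set $\{x:V(x)\ne\tilde V(x)\}$ is open, and it has full measure by Theorem 3.8. Choose a dyadic rational $x_{k+1}\in J$ in all these sets. The polynomial $V(x_{k+1})-\tilde V(x_{k+1})$ vanishes identically on no component, so $\dim\overline{S_{k+1}}<\dim\overline{S_k}$. After at most $L$ steps the set is empty. ∎

We return to model (1.1), under the mixing condition of [3]. Recall that $\phi(s)$ is the supremum of $|\Pr(B\mid A)-\Pr(B)|$ over all $k$, all $A\in\sigma(X_i:i\le k)$ of positive probability, and all $B\in\sigma(X_i:i\ge k+s)$.

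**Theorem 3.11:** Let the $X_i$ have a common continuous density $f$, and suppose $\sum_s\phi^{1/2}(s)<\infty$. Given the design, let the errors be independent with mean zero and common variance $\sigma^2\in(0,\infty)$. Let $\hat r$ and $\tilde r$ be the estimators built from two distinct bounded scaling functions, with the same $h=2^{-j}\to0$ and $nh\to\infty$. Then, for almost every $x$ with $f(x)>0$,

$$\frac{\operatorname{Var}(\hat r(x)\mid X_1,\dots,X_n)}{\operatorname{Var}(\tilde r(x)\mid X_1,\dots,X_n)}=e_j(x)+o_P(1),\qquad e_j(x)=\frac{V(2^jx)}{\tilde V(2^jx)},$$

and $e_j(x)\ne1$ for every $j\ge0$. There is also $\delta>0$, depending only on the two scaling functions, such that for almost every $x$ both $\{j:e_j(x)>1+\delta\}$ and $\{j:e_j(x)<1-\delta\}$ have positive density.

**Proof:** Let $U_i$ be either $K_h(x,X_i)$ or $hK_h(x,X_i)^2$. Since $K$ is bounded and vanishes for $|x-y|>L$, we have $\mathbb EU_i^2=O(1/h)$. Ibragimov's inequality [3, Theorem 3.2] gives

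$$|\operatorname{Cov}(U_i,U_{i+s})|\le2\phi^{1/2}(s)\,\mathbb EU_1^2 .$$

So the average of the $U_i$ has variance $O(1/(nh))$. By continuity of $f$, its mean is $f(x)+o(1)$ in the first case and $f(x)V(x/h)+o(1)$ in the second. In particular, the denominator of $\hat r(x)$ is nonzero with probability tending to one, and

$$nh\operatorname{Var}(\hat r(x)\mid X_1,\dots,X_n)=\sigma^2\,\frac{n^{-1}\sum_ihK_h(x,X_i)^2}{\hat f(x)^2}=\frac{\sigma^2V(x/h)}{f(x)}+o_P(1).$$

The function $V$ is bounded, and $V\ge1/L$ because $\sum_k\varphi(x-k)=1$. The same argument applies to $\tilde r$, which proves the formula for the ratio.

By Theorem 3.8, the set $\{V=\tilde V\}$ is null, and so are its dyadic dilates. Hence $e_j(x)\neq1$ for all $j$ and almost every $x$. Since $V$ and $\tilde V$ both have mean 1, for some $\delta>0$ the sets $\{V/\tilde V>1+\delta\}$ and $\{V/\tilde V<1-\delta\}$ both have positive measure. Birkhoff's theorem for the map $x\mapsto2x\bmod1$ gives the last statement. ∎

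We close with two examples showing that compact support and dilation 2 cannot be dropped.

**Example 1 (Schwartz scaling functions):** Let $\theta$ be a Meyer window. That is, $\theta$ is smooth and even, equals 1 for $|\omega|\le2\pi/3$, is positive for $|\omega|<4\pi/3$, vanishes elsewhere, and satisfies $\theta(\pi+t)^2+\theta(\pi-t)^2=1$ for $|t|\le\pi/3$. Put

$$w(t)=\theta(\pi+t)\theta(\pi-t),\qquad s(t)=\int_0^tw\Big/\int_0^{\pi/3}w .$$

Take any smooth real function $G$ that vanishes near 0 and satisfies $G(s+\frac12)=G(s)+\pi$. Let $\eta$ be the smooth odd function with $\eta=0$ on $[0,\pi]$ and $\eta(\pi+t)=G(s(t))$ for $t\ge0$.

Let $\varphi$ have Fourier transform $\theta e^{i\eta}$. It is a real Schwartz function with orthonormal translates. It generates a multiresolution analysis exactly as in Meyer's construction, because its transform still equals 1 for $|\omega|\le2\pi/3$.

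The $k$-th Fourier coefficient of $V$ is $\int\varphi(x)^2e^{-2\pi ikx}dx$. It vanishes for $|k|\ge2$, by the support of $\theta$. For $k=1$ it equals

$$\frac1\pi\int_0^{\pi/3}w(t)e^{iG(s(t))}dt=\frac1\pi\Big(\int_0^{\pi/3}w\Big)\int_0^1e^{iG(s)}ds=0 .$$

So $V\equiv1$ for every choice of $G$.

Different choices give different kernels. Indeed, if $G$ and $\tilde G$ gave the same space of translates, the ratio of the two Fourier transforms would agree at $\pi+t$ and $-\pi+t$ for $0<t<\pi/3$. At the second point the ratio is 1. Hence $e^{iG}=e^{i\tilde G}$ on $[0,1]$, and $G=\tilde G$. Thus infinitely many smooth wavelet kernels share the variance function of the Haar kernel.

**Example 2 (dilation 3):** Let

$$A=\Big\{\sum_{j\ge1}d_j3^{-j}:\ d_j\in\{0,1,5\}\Big\}.$$

The digits contain 0, form a complete residue system modulo 3, and have greatest common divisor 1. By Gröchenig and Haas [15], the integer translates of $A$ therefore tile $\mathbb R$. So $\varphi=\mathbf 1_A$ is compactly supported, has orthonormal translates, and satisfies

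$$\varphi(x)=\varphi(3x)+\varphi(3x-1)+\varphi(3x-5).$$

Its variance function is identically 1, as is that of $\mathbf 1_{[0,1)}$, which is also refinable with dilation 3. The two kernels differ, since $A$ has measure 1 and is not, up to a null set, a unit interval.
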